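# Exact multifractality of layerwise Jacobians in random deep networks with stable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of extended criticality in deep neural networks rests on a prediction that heavy-tailed weights make the eigenvectors of layerwise Jacobians multifractal. The evidence has come from cavity calculations and simulations. Here we prove the prediction at initialisation for symmetric $\alpha$-stable weights, $0<\alpha<2$, and compute the fractal dimensions $D_q$ for $q>0$, $q\ne1$, as the width $N$ grows. The results concern the pre-activation Jacobian $\mathbf W\mathbf D$. With probability tending to one, they hold for all eigenvectors with eigenvalue $|\lambda|\ge1/\log N$ at once. Left eigenvectors have an explicit multifractal spectrum that depends on $|\lambda|^\alpha/\log N$, and their dimensions $D_2$ asymptotically fill $[0,1]$ within a single matrix. For tanh and ReLU networks the right eigenvectors instead have $D_q=(1-2q/\alpha)_+/(1-q)$ at every weight scale. Moreover, they condense on one common set of $N^{o(1)}$ neurons.

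---

Random deep networks with Gaussian weights propagate signals to great depth only near the boundary between order and chaos [1, 2]. Qu, Wardak and Gong [3] proposed that heavy-tailed weights widen this boundary into an extended critical regime. What distinguishes their regime is the shape of the Jacobian eigenvectors. These are predicted to be multifractal, like wavefunctions at an Anderson transition [4], and this is the proposed reason why a network can contract some directions while expanding others.

The prediction comes from a cavity calculation by Wardak and Gong [5], which gives expressions for left and right participation ratios and finds multifractal right eigenvectors for sigmoidal activations. The calculation takes the width to infinity at a fixed spectral parameter, and only then removes a regularisation. It therefore does not control individual eigenvectors, and it does not reach eigenvalues that grow with the width.

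Rigorous work has addressed neighbouring questions. Bordenave, Caputo and Chafaï [6] found the limiting eigenvalue distribution of non-Hermitian heavy-tailed matrices. Localisation, delocalisation and mobility edges have been established for symmetric Lévy matrices [7–9]. Without symmetry, delocalisation is known for light-tailed entries [10, 11] and for critical random digraphs [12]. Eigenvectors occupying an intermediate power of $N$ sites are known in the Rosenzweig–Porter model [13]. None of these results gives the fractal dimensions asked for in [3].

Here we determine those dimensions exactly, and find two separate mechanisms. Heavy tails alone produce a continuum of multifractal spectra at eigenvalues of order $(\log N)^{1/\alpha}$, a scale that Xie, Mihalas and Kuśmierz [14] identified in the stability of the quiescent state. Heavy tails combined with saturation make right eigenvectors multifractal in the bulk as well, and drive them onto the same few neurons. From the geometric approach of [10, 11] we take the idea of deleting a few rows or columns and using a net of spectral parameters. The new ingredients are two counting arguments that locate the cutoff in the power-law profile of an eigenvector.

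## 1. Results

We first state the fractal dimensions. We then bound, from both sides, the number of neurons that an eigenvector occupies. Finally we derive the dimensions and the condensation. Auxiliary estimates are proved in Materials and Methods.

### A. Layerwise Jacobians with stable weights

Fix $0<\alpha<2$ and $D_w>0$. As in [3], let $\mathbf W$ be an $N\times N$ matrix of independent entries with characteristic function $\exp(-D_w|t|^\alpha/2N)$. Then $Z=N^{1/\alpha}W_{11}$ has a bounded density and

$$\mathbb P(|Z|>t)\sim a\,t^{-\alpha},\qquad a=\frac{D_w\,\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi\alpha}.$$

Let $\mathbf D=\mathrm{diag}(\chi_1,\dots,\chi_N)$. The *gains* $\chi_j\in[0,1]$ are i.i.d. and independent of $\mathbf W$. Their law may depend on $N$, and we assume throughout that $\mathbb P(\chi\ge c_0)\ge c_0$ for a fixed $c_0>0$. We say that the gains *saturate* if

$$\mathbb P(\chi\le N^{-B})\ge N^{-o(1)}\quad\text{for every fixed }B.$$

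This describes the Jacobian $\partial\mathbf h^{l+1}/\partial\mathbf h^l=\mathbf W^{l+1}\mathbf D^l$ of the network

$$\mathbf x^l=\phi(\mathbf h^l),\qquad \mathbf h^l=\mathbf W^l\mathbf x^{l-1}+\mathbf b^l,$$

with i.i.d. symmetric $\alpha$-stable or zero biases, and $\chi_j=\phi'(h^l_j)$. Indeed, fix $l$ and let $N^{-1}\sum_j|x^0_j|^\alpha$ stay in a compact subset of $(0,\infty)$. Given $\mathbf x^{l-1}$, the $h_j^l$ are i.i.d. stable and independent of $\mathbf W^{l+1}$.

For $\phi=\tanh$, the law of large numbers keeps their scale in a compact subset of $(0,\infty)$ with probability tending to one. Then $\mathbb P(\chi\le N^{-B})$ has order $(\log N)^{-\alpha}$, so the gains saturate. They also saturate for ReLU, where $\chi=0$ with probability $1/2$. For leaky ReLU they are bounded below.

### B. Fractal dimensions of left and right eigenvectors

For a unit vector $v$, put $\mathrm{IPR}_q(v)=\sum_j|v_j|^{2q}$. The fractal dimension is defined by $\mathrm{IPR}_q=N^{(1-q)D_q+o(1)}$. Set

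$$\kappa=a\,\mathbb E\chi^\alpha,\qquad \tau(z)=\min\Big\{1,\frac{|z|^\alpha}{\kappa\log N}\Big\},\qquad n(z)=N^{1-\tau(z)},$$

$$\Phi_q(\tau)=(1-\tau)(1-q)+\tau\,(1-2q/\alpha)_+ .$$

**Theorem 1.** *Fix $q>0$ and $\varepsilon>0$. With probability tending to one, the following hold for all eigenvalues $\lambda$ of $\mathbf W\mathbf D$ with $|\lambda|\ge1/\log N$ and all corresponding unit eigenvectors.*

*(a) Left eigenvectors satisfy $|\log_N\mathrm{IPR}_q-\Phi_q(\tau(\lambda))|\le\varepsilon$.*

*(b) If $\chi\ge c_0$ almost surely, right eigenvectors satisfy the same estimate.*

*(c) If the gains saturate, right eigenvectors satisfy $|\log_N\mathrm{IPR}_q-\Phi_q(1)|\le\varepsilon$.*

For a tanh network and $q\ne1$, this reads

$$D_q^{\rm right}=\frac{(1-2q/\alpha)_+}{1-q},\qquad D_q^{\rm left}=1-\tau(\lambda)+\tau(\lambda)\,D_q^{\rm right}.\tag{1}$$

The first expression is the familiar spectrum of a normalised vector with independent stable entries. Distinct right eigenvectors, however, are far from independent.

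**Theorem 2.** *Suppose the gains saturate, and fix $0<\varepsilon<1$. With probability tending to one, there is a single set $S$ of at most $N^\varepsilon$ neurons such that every unit right eigenvector $v$ with $|\lambda|\ge1/\log N$ satisfies*

$$\sum_{j\notin S}|v_j|^2\le N^{-\varepsilon(1/\alpha-1/2)},\qquad \Big|\log_N\|\mathbf Dv\|+(1-\tau(\lambda))\Big(\frac1\alpha-\frac12\Big)\Big|\le\varepsilon .$$

By the second estimate, when $\tau(\lambda)$ stays below one, the eigenvector sits on neurons with polynomially small gain. The next, auxiliary, statement shows which values of $\tau$ occur and how many eigenvalues the theorems cover.

**Proposition 3.** *(a) Fix $\eta>0$. With probability tending to one, all the numbers $|\lambda|^\alpha/(\kappa\log N)$ lie in $[0,1+\eta]$, and every subinterval of $[0,1]$ of length $\eta$ contains one of them.*

*(b) For fixed $\delta>0$, the expected number of eigenvalues outside the annulus $1/\log N\le|\lambda|\le\log\log N$ is at most $N\,\mathbb P(\chi<\delta)+o(N)$.*

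For tanh, the theorems thus cover all but $o(N)$ eigenvalues. Most have $\tau=o(1)$, with a delocalised left eigenvector and a multifractal right eigenvector. The remaining vanishing fraction realises every intermediate value of $D_2^{\rm left}=1-\tau$ in the limit.

### C. Eigenvalue equations with a few rows removed

Left eigenvectors of $\mathbf W\mathbf D$ are right eigenvectors of $\mathbf D\mathbf W^{\mathsf T}$, which has the law of $\mathbf D\mathbf W$. If $v$ is a right eigenvector of $\mathbf W\mathbf D$ with $\lambda\ne0$, then $\mathbf Dv$ is one of $\mathbf D\mathbf W$. We therefore study $\mathbf D\mathbf Wu=\lambda u$.

The following picture guides the proof. The sorted entries of $u$ are flat up to some rank $n$ and decay like $j^{-1/\alpha}$ beyond it. Each factor of $e$ in rank between $n$ and $N$ contributes about $\kappa\|u\|_\alpha^\alpha$ to $\|\mathbf D\mathbf Wu\|_\alpha^\alpha$. This suggests $|\lambda|^\alpha=\kappa\log(N/n)$, that is, $n=n(\lambda)$.

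**Conventions.** Unmarked norms are Euclidean or operator norms. Put

$$k=\lceil e^{\sqrt{\log N}}\rceil,\qquad m=k^9,\qquad s=4k^6,\qquad \mathcal A=\{z:1/\log N\le|z|\le(\log N)^{2/\alpha}\}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-ck}$ for large $N$. This property survives union bounds over $\exp((\log N)^{O(1)})$ events. We write $X\prec Y$ if $X\le N^\varepsilon Y$ w.o.p. for each fixed $\varepsilon>0$. Constants $c,C$ may depend on fixed parameters. All estimates are uniform in $z\in\mathcal A$ and in the index sets.

Extend $W_{ij}$ and $\chi_i$ to infinite i.i.d. arrays with the same laws. *Row $i$* means $(\chi_i,(W_{ij})_j)$, and it defines the functional $\rho_i(x)=\chi_i\sum_jW_{ij}x_j$. For finite sets $R\subset V$ let

$$E_z(R,V)=\{x\in\mathbb C^V:\ \rho_i(x)=zx_i\ \text{ for all }i\in R\}.$$

This space depends only on the rows in $R$. It grows when $R$ shrinks or $V$ grows. Almost surely its dimension is $d=|V\setminus R|$, because the $R\times R$ minor of $\mathbf D\mathbf W-z$ is a nonzero polynomial in the weights. We call $(R,V)$ *admissible* if $\big||V|-N\big|\le k^{O(1)}$ and $1\le d\le k^{O(1)}$.

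For a nonzero subspace $E\subset\mathbb C^V$ define

$$\ell_j(E)=\max_{x\in E,\ \|x\|\le1}|x_j|,\qquad \ell_*(E)=\max_j\ell_j(E),\qquad M(E)=\sum_j\ell_j(E)^\alpha .$$

Since $\sum_j\ell_j^2=\dim E$, we have $1\le M\le|V|$. For a family of subspaces, $\ell_j$ denotes the maximum over the family, and again $M=\sum_j\ell_j^\alpha$. We write $\|\rho_i\|_E$ for the norm of $\rho_i$ on $E$.

**Lemma 4.** *Fix a family of $N^{O(1)}$ nonzero subspaces of $\mathbb C^V$, with $|V|\le2N$, and let $Y=\max_E\|\rho_i\|_E^\alpha$. Uniformly in the family and in $0<t\le N^{O(1)}$,*

$$\mathbb P(Y>t)\le C(\log N)^{\alpha/2}\frac{M}{Nt},\qquad \mathbb E\min(Y,t)=\frac MN\Big(\kappa\log_+\frac{Nt}{M}+o(\log N)\Big).$$

### D. An upper bound on the number of occupied neurons

We delete equations one at a time, weighting each choice by its share of $M$. If $M$ is too large, the total weight of the deletion sequences far exceeds its expectation. Section G will need this argument for many values of $z$ at once.

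**Lemma 5.** *Fix $0<\varepsilon<1$. Let $(R,V)$ be admissible, let $1\le h\le k$ be an integer, and let $\tau\in[0,1]$. Let $\mathcal Z\subset\mathcal A$ consist of $N^{O(1)}$ points with $\tau(z)\ge\tau$. For $R'\subset R$, write $\ell_j(R')$ and $M(R')$ for the quantities attached to the family $\{E_z(R',V):z\in\mathcal Z\}$. Put*

$$n=N^{1-\tau},\qquad \mu=N^\varepsilon n^{1-\alpha/2},\qquad b=N^{\varepsilon/2}n^{-\alpha/2}.$$

*Let $\Omega$ be the event that*

$$\sum_{j:\ \ell_j(R')^\alpha>b}\ell_j(R')^\alpha\le N^{-\varepsilon/2}\mu\quad\text{whenever }|R\setminus R'|<h .\tag{2}$$

*Then $\mathbb P(\Omega\cap\{M(R)>\mu\})\le2Ne^{-ch}$ for large $N$.*

*Proof.* Call this event $G$. On $\Omega$ we have $M(R)\le(2N^{\tau-\varepsilon/2}+N^{-\varepsilon/2})\mu$, so $G$ is empty if $\tau\le\varepsilon/4$. Assume $\tau>\varepsilon/4$ and define $r^\alpha=\tau\kappa\log N$. Then $|z|\ge r$ on $\mathcal Z$.

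On $G$, each $R'$ in (2) has $M(R')\ge M(R)>\mu$. The indices outside $R'$ with $\ell_j^\alpha\le b$ contribute at most $(d+h)b=o(\mu)$ to $M(R')$. Hence

$$\sum_{j\in R'}\min(\ell_j(R')^\alpha,b)\ge(1-o(1))M(R').$$

For distinct $j_1,\dots,j_h\in R$ put $R_i=R\setminus\{j_1,\dots,j_i\}$. Iterating the last inequality gives, on $G$,

$$(1-o(1))^h\le\sum_{j_1,\dots,j_h}\prod_{i=1}^h\frac{\min(\ell_{j_i}(R_{i-1})^\alpha,b)}{M(R_{i-1})}.\tag{3}$$

Let $Y_i=\max_{z\in\mathcal Z}\|\rho_{j_i}\|^\alpha_{E_z(R_i,V)}$. The equation in row $j_i$ and the inclusion $E_z(R_{i-1},V)\subset E_z(R_i,V)$ give $\ell_{j_i}(R_{i-1})^\alpha\le Y_i/r^\alpha$. We may also replace each denominator $M(R_{i-1})$ by $M(R_i)$. The cost telescopes to $M(R_h)/M(R)\le2N$. So on $G$ the right side of (3) is at most $2N\sum\prod_iX_i$, where

$$X_i=\mathbf 1\{M(R_i)>\mu\}\,\frac{\min(Y_i/r^\alpha,b)}{M(R_i)}.$$

The rows in $R_i$ determine $X_{i+1},\dots,X_h$ and are independent of row $j_i$. By Lemma 4,

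$$\mathbb E[X_i\mid\text{rows in }R_i]\le\frac{\kappa\log_+(Nbr^\alpha/\mu)+o(\log N)}{Nr^\alpha}=\frac{(\tau-\varepsilon/2)_++o(1)}{\tau N}\le\frac{1-\varepsilon/3}{N}.$$

Integrate out the rows $j_1,\dots,j_h$ in this order. There are at most $((1+o(1))N)^h$ sequences, so $\mathbb E\sum\prod_iX_i\le(1-\varepsilon/4)^h$. Markov's inequality and (3) complete the proof. ∎

**Proposition 6.** *For admissible $(R,V)$ and $z\in\mathcal A$, the space $E=E_z(R,V)$ satisfies*

$$M(E)\prec n(z)^{1-\alpha/2},\qquad n(z)^{-1/2}\prec\ell_*(E).$$

*Proof.* Apply Lemma 5 with $\mathcal Z=\{z\}$, $\tau=\tau(z)$ and $h=k$. The sum in (2) is at most $b^{1-2/\alpha}\sum_j\ell_j^2\le(d+k)n^{1-\alpha/2}$, so $\Omega$ holds almost surely. This gives the first bound. The second follows from $1\le\sum_j\ell_j^2\le\ell_*^{2-\alpha}M$. ∎

### E. A lower bound on the number of occupied neurons

We now bound $\ell_*$ from above. First we show that one large coordinate makes it cheap to prescribe many new coordinates. Then we show that each batch of cheap coordinates multiplies $M$ by a constant greater than one. This cannot continue, since $M\le2N$.

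**Lemma 7.** *Let $(R,V)$ be admissible, let $z\in\mathcal A$, and let $I$ be a set of $m$ indices disjoint from $V$. W.o.p. there is a subspace $F\subset E_z(R,V\cup I)$ of dimension at least $m-s$ such that*

$$\|x\|\le\frac{2m^{1/\alpha}}{\ell_*(E_z(R,V))}\,\|x_I\|\qquad(x\in F).$$

*Proof.* Fix $j\in V$. Let $A$ be the submatrix of $\mathbf D\mathbf W-z$ with rows $R\setminus\{j\}$ and columns $V\setminus\{j\}$. It has full row rank almost surely. Let $A^+$ be its pseudoinverse, and put $c_i=(\chi_pW_{pi})_{p\in R\setminus\{j\}}$ for $i\in I\cup\{j\}$. If $x\in E_z(R,V)$ has $x_j=1$, then $Ax_{V\setminus\{j\}}=-c_j$. Hence

$$\|A^+c_j\|\le1/\ell_j(E_z(R,V)).\tag{4}$$

Condition on $A$ and the gains. The vectors $A^+c_i$ are then i.i.d. and symmetric $\alpha$-stable. Let $X$ have columns $A^+c_i$, $i\in I$, and singular values $\sigma_1\ge\dots\ge\sigma_m$. Let $t$ be a median of $\sigma_{s/2}$.

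By interlacing, changing one column changes each of $\#\{i:\sigma_i>t\}$ and $\#\{i:\sigma_i\ge t\}$ by at most one. The bounded differences inequality [15] therefore gives $\sigma_s\le t\le\sigma_{s/4}$, except with probability $Ce^{-cs^2/m}$.

Let $\zeta$ be an independent vector of $m$ random signs. Then $\|X\zeta\|\ge\sigma_{s/4}\|\Pi\zeta\|$, where $\Pi$ projects onto the first $s/4$ right singular vectors. The Hanson–Wright inequality [15], applied to $\mathrm{Re}\,\Pi$, gives $\mathbb P(\|\Pi\zeta\|<1)\le2e^{-cs}$. By stability, $X\zeta$ has the law of $m^{1/\alpha}A^+c_j$. So w.o.p.

$$\sigma_s\le t\le m^{1/\alpha}\|A^+c_j\|.\tag{5}$$

By a union bound, we may take $j$ to maximise $\ell_j$. For $\xi$ in the span of the last $m-s+1$ right singular vectors, define $x$ to be $-X\xi$ on $V\setminus\{j\}$, zero at $j$, and $\xi$ on $I$. It solves the equations in $R\setminus\{j\}$ and has norm at most $(1+\sigma_s)\|\xi\|$. Imposing equation $j$, if $j\in R$, costs at most one dimension. Now use (4) and (5). ∎

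**Proposition 8.** *For admissible $(R,V)$ and $z\in\mathcal A$, we have $\ell_*(E_z(R,V))\prec n(z)^{-1/2}$.*

*Proof.* Write $n=n(z)$ and $\tau=\tau(z)$, and fix a small $\varepsilon>0$. We show that $\ell_*\le N^{2\varepsilon}n^{-1/2}$ w.o.p. This is trivial if $\tau=1$, so assume $|z|^\alpha=\tau\kappa\log N$.

Put $L=N^{-\varepsilon}n^{1/2}$ and $\gamma=\alpha\varepsilon/10$. Call an index set $K$ *liftable* in a space $E$ if there is a linear map $\Lambda:\mathbb C^K\to E$ with $(\Lambda\xi)_K=\xi$ and $\|\Lambda\|\le L$.

*Step 1: a liftable set increases $M$.* Fix an admissible pair $(R,V')$ and a proper subset $K\subset V'\setminus R$ of size $k$. Let

$$E=E_z(R,V'),\qquad E_0=E_z(R,V'\setminus K),\qquad E'=E_z(R\cup K,V').$$

Let $G$ be the event that $K$ is liftable in $E$, that $M(E)\le N^{\alpha\varepsilon/4}n^{1-\alpha/2}$, and that $M(E)\le(1+\gamma)M(E_0)$. We claim that $\mathbb P(G)\le e^{-ck}$.

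The event $G$ depends only on the rows in $R$. Condition on these rows and suppose $G$ holds. For $i\in K$ put $y_i=\|\rho_i\|_{E_0}$ and $\bar y_i=\|\rho_i\|_E\ge y_i$. Set $t=(N^{-\varepsilon/2}/L)^\alpha$ and $\delta=N^{-\varepsilon/4}$.

Suppose that $\bar y_i^\alpha\le t$ for all $i\in K$. Then $\rho_K=(\rho_i)_{i\in K}$ satisfies $\|\rho_K\Lambda\|\le\sqrt kN^{-\varepsilon/2}\le|z|/2$. For any unit vector $x_0\in E_0$, the vector

$$x=x_0+\Lambda(z-\rho_K\Lambda)^{-1}\rho_Kx_0$$

lies in $E'$ and satisfies $\|x-x_0\|\le\delta$. Choosing $x_0$ to maximise $|\rho_i(x_0)|$ gives $(1+\delta)|z|\,\ell_i(E')\ge(y_i-\delta\bar y_i)_+$. So, whatever the rows in $K$ are,

$$\prod_{i\in K}\ell_i(E')^\alpha\ge\prod_{i\in K}U_i,\qquad U_i=\frac{(y_i-\delta\bar y_i)_+^\alpha\,\mathbf 1\{\bar y_i^\alpha\le t\}}{(1+\delta)^\alpha|z|^\alpha}.$$

The $U_i$ are conditionally independent. The numerator of $U_i$ is at least

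$$\min(y_i^\alpha,t)-t\,\mathbf 1\{\bar y_i^\alpha>t\}-2\delta^{\min(\alpha,1)}\min(\bar y_i^\alpha,t).$$

On $G$ we have $Nt/M(E_0)\ge N^{\tau+\alpha\varepsilon/4}$ and $M(E)\le2M(E_0)$. Applying Lemma 4 to the three terms bounds the conditional mean:

$$\mathbb EU_i\ge\frac{M(E_0)}N\cdot\frac{\tau+\alpha\varepsilon/4-o(1)}{\tau}\ge(1+2\gamma)\frac{M(E_0)}N .$$

Since $M(E')\le M(E)\le(1+\gamma)M(E_0)$ on $G$, removing the conditioning gives

$$\mathbb E\prod_{i\in K}\frac{\ell_i(E')^\alpha}{M(E')}\ge\mathbb P(G)\Big(\frac{1+2\gamma}{(1+\gamma)N}\Big)^k .$$

On the other hand, the ratios $\ell_i(E')^\alpha/M(E')$, $i\in R\cup K$, are exchangeable and sum to at most one. Summing over ordered $k$-tuples of distinct indices shows that the left side is at most $|R|^{-k}$. As $|R|=(1+o(1))N$, the claim follows.

*Step 2: a large coordinate creates too many liftable sets.* Take $m$ new indices $I$. Split $I$ into $k^7$ blocks of size $k^2$, and each block into $k$ batches of size $k$. Work on the event $\ell_*(E_z(R,V))>N^{2\varepsilon}n^{-1/2}$. W.o.p. on this event, Lemma 7 gives a space $F$ on which $\|x\|\le(L/2)\|x_I\|$.

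Let $P$ be the orthogonal projection of $\mathbb C^I$ onto $\{x_I:x\in F\}$. Since $\mathrm{tr}(1-P)\le s$, some block $H$ has $\mathrm{tr}(1-P)_{HH}\le1/2$. Hence $P_{HH}\ge1/2$. The map $\xi\mapsto P_{IH}P_{HH}^{-1}\xi$ extends each $\xi\in\mathbb C^H$ to a vector in the range of $P$, and has norm at most $\sqrt2$. Thus $H$ is liftable in $E_z(R,V\cup I)$.

Let $K_1,\dots,K_k$ be the batches of $H$, and put $V_i=(V\cup I)\setminus(K_1\cup\dots\cup K_i)$. Lifting vectors supported on $K_i$ shows that $K_i$ is liftable in $E_z(R,V_{i-1})$. Apply Step 1 and Proposition 6, with a union bound over all blocks and batches. W.o.p. they give

$$M(E_z(R,V_{i-1}))>(1+\gamma)M(E_z(R,V_i))\qquad(1\le i\le k).$$

This forces $2N\ge(1+\gamma)^k$, which is false for large $N$. ∎

### F. From solution spaces to fractal dimensions

Two standard tools transfer these bounds to eigenvectors.

**Lemma 9.** *Fix any gains in $[0,1]$, a point $z\in\mathcal A$, and sets $R\subset V=[N]$ with $d=|V\setminus R|\ge0$. For $t\ge1$ and large $N$, except with probability $2Nt^{-d-1}$, the $R\times V$ submatrix of $\mathbf D\mathbf W-z$ has a right inverse of norm at most $tN^{2+1/\alpha}(1+\|\mathbf W\|)$.*

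**Lemma 10.** *Fix a subspace $F\subset\mathbb C^N$ of dimension $f$, a set $I$ of rows, and a condition on a row, called being good. Let $t,p>0$ with $p|I|\ge8$. Suppose that*

$$\mathbb P\big(\text{row }i\text{ is good and }(\mathbf Wy)_i\ge t\|y\|_\alpha\big)\ge p\quad\text{for all real }y\ne0.$$

*Then, except with probability $2(2|I|+1)^{2f+1}2^{-p|I|/2}$, every $x\in F$ has a good row $i\in I$ with $|(\mathbf Wx)_i|\ge ct\|x\|_\alpha$.*

From now on, statements hold with probability tending to one, simultaneously for all eigenvectors considered. Letting $\varepsilon$ decrease slowly, we write $N^{o(1)}$ for the factors implicit in $\prec$.

We may assume $\|\mathbf W\|\le N^{1+2/\alpha}$. By the upper bound in Proposition 3(a), whose proof uses none of the other results, all eigenvalues with $|\lambda|\ge1/\log N$ lie in $\mathcal A$. Put $B=10+10/\alpha$, and let $\mathcal N\subset\mathcal A$ be an $N^{-B}$-net with $N^{O(1)}$ points.

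Apply Lemma 9 with $t=2$ to every $z\in\mathcal N$ and to each of the $O(N)$ sets $R$ used for approximation below. All of these have $|R|\le N-k$. If a unit vector $u$ satisfies $\|(\mathbf D\mathbf W-z)u\|\le N^{-B}(1+\|\mathbf W\|)$, then its orthogonal projection $x$ onto $E_z(R,[N])$ satisfies

$$(1+\|\mathbf W\|)\,\|u-x\|\le N^{-2-2/\alpha}.\tag{6}$$

This applies when $\mathbf D\mathbf Wu=\lambda u$ and $z$ is a net point nearest to $\lambda$. In that case $n(z)=(1+o(1))n(\lambda)$. The error (6) is negligible below, even in $\ell^\alpha$, because all the scales that occur are at least $N^{-1-1/\alpha}$.

Say that a unit vector $u$ has *profile $n$* if, with $\theta=n^{1/\alpha-1/2}N^{-1/\alpha}$,

- (P1) $\|u\|_\alpha^\alpha\le N^{o(1)}n^{1-\alpha/2}$;
- (P2) $\|u\|_\infty\le N^{o(1)}n^{-1/2}$;
- (P3) at least $N^{1-o(1)}$ entries have modulus at least $N^{-o(1)}\theta$.

These properties imply

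$$\mathrm{IPR}_q(u)=N^{o(1)}\,n^{1-q}\,(N/n)^{(1-2q/\alpha)_+}.\tag{7}$$

Indeed, for $2q<\alpha$, Hölder's inequality and (P1) give the upper bound $N^{1+o(1)}\theta^{2q}$, and (P3) matches it. For $2q\ge\alpha$, the upper bound is $\|u\|_\infty^{2q-\alpha}\|u\|_\alpha^\alpha$. For the lower bound, (P1) shows that entries below $N^{-\varepsilon}n^{-1/2}$ carry squared norm $o(1)$. By (P2), at least $nN^{-o(1)}$ entries therefore exceed that level, and $\varepsilon$ is arbitrary.

*Proof of Theorem 1(a,b).* By (7) and the start of Section C, it suffices to show that each unit eigenvector $u$ of $\mathbf D\mathbf W$ with $\lambda\in\mathcal A$ has profile $n=n(\lambda)$. For (b), note that multiplying by $\mathbf D^{-1}$ changes entries by bounded factors.

Properties (P1) and (P2) follow from (6) with $R=[N-k]$ and Propositions 6 and 8. Since $1\le\|u\|_\infty^{2-\alpha}\|u\|_\alpha^\alpha$, we also have

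$$\|u\|_\alpha\ge N^{-o(1)}n^{1/\alpha-1/2}=N^{1/\alpha-o(1)}\theta.\tag{8}$$

For (P3), fix $\lfloor(N-1)/m\rfloor$ disjoint blocks $I\subset[N-1]$ of size $m$. We show that each contains an entry larger than $N^{-\varepsilon}\theta$.

Let $R=[N-1]\setminus I$ and $E=E_z(R,[N])$, which has dimension $m+1$. Apply Lemma 7 and Proposition 6 with $V=[N]\setminus I$. They show that the map $x\mapsto x_I$ on $E$ has $m-s$ singular values of size at least $N^{-o(1)}n^{-1/2}$. Let $F'\subset E$ be spanned by the last $s+1$ right singular vectors. Every $x\in E$ then splits as

$$x=x'+x'',\qquad x'\in F',\qquad \|x''\|\le N^{o(1)}n^{1/2}\|x_I\|.\tag{9}$$

The spaces $E$ and $F'$ are independent of the rows in $I$. Call such a row good if $\chi_i\ge c_0$ and $\|\rho_i\|_E^\alpha\le M(E)\log N/N$. By Lemma 4 the second condition fails with probability $o(1)$. Also, $(\mathbf Wy)_i/\|y\|_\alpha$ has the law of $W_{11}$. So Lemma 10 applies with $t=N^{-1/\alpha}$ and a constant $p>0$. As $m\gg s\log m$, w.o.p. every $x'\in F'$ has a row $i\in I$ with

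$$|\rho_i(x')|\ge cN^{-1/\alpha}\|x'\|_\alpha,\qquad\|\rho_i\|_E\le N^{o(1)}\theta.\tag{10}$$

Take a union bound over blocks and net points. Suppose $\|u_I\|_\infty\le N^{-\varepsilon}\theta$, and let $x$ be the projection of $u$ onto $E$. Since $\theta\le n^{-1/2}$, (9) gives $\|x''\|\le N^{-\varepsilon+o(1)}$. Hence

$$\|x''\|_\alpha\le M(E)^{1/\alpha}\|x''\|\le N^{1/\alpha-\varepsilon+o(1)}\theta.$$

By (8), $\|x'\|_\alpha\ge N^{1/\alpha-o(1)}\theta$. The row in (10) then has $|\lambda u_i|=|\rho_i(u)|\ge N^{-o(1)}\theta$. Since $|\lambda|\le N^{o(1)}$, this contradicts $|u_i|\le N^{-\varepsilon}\theta$. ∎

### G. Condensation on saturated neurons

A saturated neuron receives a heavy-tailed input and feeds almost nothing back. Its entry in a right eigenvector therefore escapes the cutoff found above.

*Proof of Theorems 1(c) and 2.* Let $v$ be a unit right eigenvector of $\mathbf W\mathbf D$ with $\lambda\in\mathcal A$. Put

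$$u=\mathbf Dv/\|\mathbf Dv\|,\qquad w=\mathbf Wu,\qquad\omega=n(\lambda)^{1/\alpha-1/2}.$$

Then $u$ has profile $n(\lambda)$, $\mathbf Dw=\lambda u$, and $v$ equals $w/\|w\|$ up to a phase.

*Step 1: a common envelope.* We construct a single vector $g$ such that, for all these eigenvectors,

$$|w_j|\le\omega g_j\quad(1\le j\le N),\qquad\|g\|_\alpha\le N^{o(1)}.\tag{11}$$

Fix a small $\varepsilon>0$. Split $\mathcal N$ into the finitely many classes $\mathcal Z=\{z:\tau\le\tau(z)<\tau+\varepsilon\}$, where $\tau\in[0,1]$ is a multiple of $\varepsilon$. Consider one nonempty class and put $n=N^{1-\tau}$. For each $j$, fix a set $R_j\subset[N]\setminus\{j\}$ of size $N-k$.

Apply Lemma 5 to $(R_j,[N])$ and $\mathcal Z$, with $2\varepsilon$ in place of $\varepsilon$ and $h=\lceil(\log N)^2\rceil$. There are only $\exp((\log N)^{O(1)})$ pairs $(z,R')$ in (2). By Proposition 8, w.o.p. all the sums in (2) are empty. So with probability tending to one,

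$$M(R_j)\le\mu:=N^{2\varepsilon}n^{1-\alpha/2}\quad\text{for all }j.$$

Let $Y_j$ be the maximum of $|(\mathbf Wx)_j|^\alpha$ over unit vectors $x\in E_z(R_j,[N])$ and $z\in\mathcal Z$. Row $j$ is independent of these spaces. Lemma 4, with unit gain in that row, gives

$$\mathbb E\big[\min(Y_j,N^4)\,\mathbf 1\{M(R_j)\le\mu\}\big]\le C\mu\log N/N.$$

Also $Y_j\le\|\mathbf W\|^\alpha\le N^4$. By Markov's inequality, $\sum_jY_j\le N^{3\varepsilon}n^{1-\alpha/2}$ with probability tending to one.

Let $g_j$ be the maximum over classes of $(N^\varepsilon n^{\alpha/2-1}Y_j)^{1/\alpha}$, plus $N^{-2-2/\alpha}$. By (6), $|w_j|\le\omega g_j$, and $\|g\|_\alpha^\alpha\le N^{5\varepsilon}$. Letting $\varepsilon$ decrease slowly proves (11).

*Step 2: some entry is large.* Let $T=\{j:\chi_j\le N^{-B}\}$. By saturation, $|T|\ge N^{1-o(1)}$. Set the gains in $T$ to zero to obtain $\mathbf D'$, and let $E'_z$ be the space $E_z([N-k],[N])$ built from $\mathbf D'$. It has dimension $k$ and does not depend on the weights in the rows of $T$.

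Lemma 9 allows arbitrary gains, and $\|(\mathbf D'\mathbf W-z)u\|\le N^{-B}(1+\|\mathbf W\|)$. So (6) also holds for $E'_z$.

Condition on the gains and on the rows outside $T$. Apply Lemma 10 to $E_z'$ and $T$, with every row good and $t=N^{-\varepsilon}$. We may take $p=cN^{\alpha\varepsilon-1}$, so $p|T|\ge N^{\alpha\varepsilon-o(1)}\gg k\log N$. A union bound over the net and (8) give $\|w\|_\infty\ge N^{-\varepsilon-o(1)}\omega$. Together with (11), this shows

$$N^{-o(1)}\omega\le\|w\|\le N^{o(1)}\omega.\tag{12}$$

*Step 3: conclusions.* By (11) and (12), $|v_j|\le N^{o(1)}g_j$. So $v$ satisfies (P1) with $n=1$, and (P2) is trivial. Since $|w_j|\ge|\lambda u_j|$, property (P3) for $u$ gives $N^{1-o(1)}$ entries with $|v_j|\ge N^{-1/\alpha-o(1)}$. Thus $v$ has profile $1$, and (7) proves Theorem 1(c).

For Theorem 2, let $S$ index the $\lfloor N^\varepsilon\rfloor$ largest entries of $g$. Then

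$$\sum_{j\notin S}|v_j|^2\le N^{o(1)}\|g\|_\alpha^2\,|S|^{1-2/\alpha}\le N^{-\varepsilon(2/\alpha-1)+o(1)}.$$

Finally, $\|\mathbf Dv\|=|\lambda|/\|w\|$, so (12) gives the second estimate. ∎

## 2. Discussion

We have confirmed the multifractality predicted in [3, 5], for the pre-activation Jacobian of a network initialised with stable weights. No tuning is needed, since (1) holds for every $D_w>0$ and every $\alpha<2$. The proof also identifies the cause. In the bulk of the spectrum, heavy tails are not sufficient, because gains that are bounded below give $D_q=1$ there. Saturation is what makes the bulk right eigenvectors multifractal.

The results refine the picture in [3] in three ways. First, the limiting right dimensions do not depend on $D_w$, so they cannot mark the boundaries of a critical region at infinite width. In particular $D_2^{\rm right}=0$ for tanh, and intermediate values measured at initialisation are finite-width effects. Second, intermediate values of $D_2$ do survive in the limit, but they belong to left eigenvectors with $|\lambda|^\alpha$ of order $\log N$. Third, different right eigenvectors do not select different groups of neurons. By Theorem 2 they all lie close to one coordinate subspace of dimension $N^{o(1)}$.

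Our results are asymptotic and give no useful error bounds at practical widths. They do not cover trained networks. Nor do they cover the post-activation Jacobian $\mathbf D^l\mathbf W^l$, whose two factors are dependent. Exact stability is used in Lemma 7, and extending (1) to all weights with the same tail would need a substitute for that step.

## Materials and Methods

### Truncated moments: proof of Lemma 4

First take $\chi=1$, and write $W_j$ for the entries of the row. For real $y$ define the seminorm $[y]=\max_E\|\Pi_Ey\|$, where $\Pi_E$ is the orthogonal projection onto $E$. Then $Y^{1/\alpha}=[\sum_jW_je_j]$ and $[e_j]=\ell_j$. The Khintchine–Kahane inequality with exponent $\log N$ gives, for random signs $\zeta_j$,

$$\mathbb E\Big(\Big[\sum_j\zeta_jy_je_j\Big]^2\Big)\le C\log N\sum_jy_j^2\ell_j^2 .$$

Put $p=M/(Nt)$. Call $j$ large if $|W_j|\ell_j>\eta t^{1/\alpha}$. The expected number of large indices is at most $C\eta^{-\alpha}p$. By symmetry and the last display, the sum $U$ of the remaining terms satisfies

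$$\mathbb E([U]^2)\le C\eta^{2-\alpha}p\,t^{2/\alpha}\log N .$$

Taking $\eta=(\log N)^{-1/2}$ proves the tail bound, for every $t>0$ and also for any $\chi\le1$.

Now take $\eta=(\log N)^{-2/(2-\alpha)}$, and suppose $p\le p_0:=\eta^{2\alpha}/\log N$. The probability of two large indices is $o(p)$. So is the probability that $[U]>(\log N)^{-1/4}t^{1/\alpha}$. Outside these events, $Y^{1/\alpha}$ differs from $\max_j|W_j|\ell_j$ by $o(t^{1/\alpha})$. Hence

$$\mathbb P(Y>t)=(a+o(1))\,p\qquad\text{uniformly for }p\le p_0.$$

Integrate the tail probability. Levels below $M/(Np_0)$ contribute at most $C(\log N)^{\alpha/2}(\log\log N)M/N$. So for all $t>0$,

$$\mathbb E\min(Y,t)=\frac MN\Big((a+o(1))\log_+\frac{Nt}M+o(\log N)\Big).$$

For a random gain, use $\min(\chi^\alpha Y,t)=\chi^\alpha\min(Y,t\chi^{-\alpha})$ and $\chi^\alpha\log\chi^{-\alpha}\le1$, and average over $\chi$. ∎

### Right inverses: proof of Lemma 9

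We use the following theorem of Rudelson and Vershynin [16]. If a real random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto an $r$-dimensional subspace has density at most $(CK)^r$.

Let $R_+=\{i\in R:\chi_i>0\}$. Let $X$ have entries $W_{ij}-z\delta_{ij}/\chi_i$, with rows $R_+$ and columns $R_+\cup(V\setminus R)$. The negative second moment identity [17] states that $\|X^+\|_{\rm HS}^2=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from row $i$ to the span of the other rows.

Given the other rows, $\Delta_i$ is the length of the image of row $i$ under a complex projection $\Pi$ of rank at least $d+1$. Since $\mathrm{Re}\,\Pi\ge\Pi/2$, the real matrix $\mathrm{Re}\,\Pi$ has $d+1$ eigenvalues of size at least $1/2$. So the event $\Delta_i\le u$ confines a real $(d+1)$-dimensional projection of the weights to a ball of radius $Cu$. Its probability is at most $(CN^{1/\alpha}u)^{d+1}$. Thus $\|X^+\|\le CtN^{1/2+1/\alpha}$, except with probability $2Nt^{-d-1}$.

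For $f\in\mathbb C^R$, extend vectors by zero and put $x=z^{-1}\big(X^+(\mathbf Wf)_{R_+}-f\big)$. Substitution gives $((\mathbf D\mathbf W-z)x)_R=f$, and the norm bound follows. ∎

### Uniformity over a subspace: proof of Lemma 10

We use the $\varepsilon$-net theorem [18, 19]. Suppose a class of events has VC dimension at most $\nu$, and each event has probability at least $p$. Then $r\ge8/p$ independent samples hit every event, except with probability $2(2r+1)^\nu2^{-pr/2}$.

The real and imaginary parts of vectors in $F$ span a real space of dimension at most $2f$. As $y$ ranges over this space, the events in Lemma 10 are half-spaces intersected with a fixed set. Their VC dimension is at most $2f+1$. For $x\in F$, one of $y=\mathrm{Re}\,x$ and $y=\mathrm{Im}\,x$ has $\|y\|_\alpha\ge c\|x\|_\alpha$, and $|(\mathbf Wx)_i|\ge|(\mathbf Wy)_i|$. ∎

### Location of the eigenvalues: proof of Proposition 3

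The matrices $\mathbf W\mathbf D$ and $\mathbf D\mathbf W$ have the same eigenvalues.

*Part (a), upper bound.* We use the reverse characteristic polynomial, following Bordenave, Chafaï and García-Zelada [20]. Let $r^\alpha=(1+\eta)\kappa\log N$ and $G=\mathbf D\mathbf W/r$. Give the edge $(i,j)$ the length $\xi_{ij}=\log|G_{ij}|^\alpha$, and discard edges with $G_{ij}=0$. Along a simple path or cycle the entries lie in distinct rows, so they are i.i.d. Write $S_i$ for the partial sums of the lengths, with $S_0=0$.

Let $\nu(dx)=Ne^x\,\mathbb P(\xi_{11}\in dx)$. The density of $Z$ is $\frac{a\alpha}2|t|^{-1-\alpha}+O(|t|^{-1-2\alpha})$ at infinity. So any interval of length $L$ has $\nu$-mass at most $(\kappa L+C)/r^\alpha$. With $\beta=2/\alpha-1$, it follows that

$$\int_{x\ge y}e^{-(x-y)}\nu(dx)+\int_{x\le y}e^{\beta(x-y)}\nu(dx)\le\epsilon_N=o(1)\quad\text{for all }y.$$

Also, the mass of any interval of length $\log N$, plus $\epsilon_N$, is at most a constant $\varrho<1$.

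If some simple path has total length above $\log N$, take one with the fewest edges, say $p$. Then $S_1,\dots,S_{p-1}\in[0,\log N]$. The expected number of paths with these properties is at most $Ne^{-\log N}\epsilon_N\sum_p\varrho^{p-1}=o(1)$. So we may assume that no simple path has length above $\log N$.

A cycle of positive length can be rooted so that $S_1,\dots,S_{p-1}\in[0,\log N]$. The expected number of such rooted cycles is at most $\epsilon_N\sum_p\varrho^{p-1}=o(1)$.

Any other cycle can be rooted so that $S_p=m_p$, where $m_i=\min_{j\le i}S_j$. The squared product of its entries is then

$$e^{2S_p/\alpha}=e^{S_p}\prod_{i=1}^pe^{\beta(m_i-m_{i-1})}.$$

Here $S_i-m_{i-1}\le\log N$ for $i<p$, and $S_p\le m_{p-1}$. Under these constraints each of the first $p-1$ factors has $\nu$-integral at most $\varrho$, and the last has integral at most $\epsilon_N$. Hence the sum $Q$ of the squared products over all cycles tends to zero in probability.

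Expand $\det(1-wG)$ over families of disjoint cycles. Given the moduli of the entries, distinct families are orthogonal, because the signs are independent. The squared coefficients of $w,w^2,\dots$ therefore have total conditional mean at most $e^Q-1$. By Cauchy–Schwarz, $\det(1-wG)\to1$ in probability, uniformly on $|w|\le1/(1+\eta)$. So the spectral radius is at most $(1+\eta)r$ with probability tending to one, and $\eta$ is arbitrary.

*Part (a), every value occurs.* Fix $0<\tau_1<\tau_3<1$, and put $\tau_2=\sqrt{\tau_1\tau_3}$ and $r_i^\alpha=\tau_i\kappa\log N$. Add a set $I'$ of $m+1$ new indices. For $z$ outside the spectrum, let $Y(z)$ map $\xi\in\mathbb C^{I'}$ to the unique $x\in E_z([N],[N]\cup I')$ with $x_{I'}=\xi$. This map is holomorphic in $z$. By the Cauchy–Binet formula,

$$f(z)=(m+1)^{-1}\log\det Y(z)^*Y(z)$$

is subharmonic off the spectrum.

Fix $z$ on one of the three circles $|z|=r_i$. By Proposition 8, w.o.p. all singular values of $Y(z)$ are at least $N^{-\varepsilon}n(z)^{1/2}$. Apply Lemma 7 and Proposition 6 with one of the new indices included in $V$. They show that w.o.p. all but $s+1$ singular values are at most $N^\varepsilon n(z)^{1/2}$. All singular values lie in $[1,\|Y\|]$, and Lemma 9 with $d=0$ and the stable tail bound give $\mathbb E(\log\|Y\|)^2=O((\log N)^2)$. Since $s=o(m)$, we obtain, uniformly in $z$,

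$$\mathbb E|f(z)-\log n(z)|=o(\log N).$$

The mean of $f$ over $|z|=r_i$ is thus $(1-\tau_i+o(1))\log N$ in probability. If the annulus $r_1\le|z|\le r_3$ contains no eigenvalue, this mean is convex in the logarithm of the radius. Since $r_2=\sqrt{r_1r_3}$, convexity would give $\tau_2\ge(\tau_1+\tau_3)/2-o(1)$, which is false. So the annulus contains an eigenvalue with probability tending to one. Finitely many such annuli suffice.

*Part (b).* Weyl's inequality and the bound of a Schatten quasi-norm by row norms give

$$\mathbb E\sum_\lambda|\lambda|^{\alpha/2}\le\mathbb E\sum_i\Big(\sum_jW_{ij}^2\Big)^{\alpha/4}=O(N).\tag{13}$$

So the expected number of eigenvalues with $|\lambda|>\log\log N$ is $o(N)$.

For the small eigenvalues, take $z=1/\log N$ and condition on the gains. Both the density of $Z$ and its product with $|t|$ are bounded. Hence, for real $b$ and $\sigma\ge0$,

$$\mathbb E\log|b+\sigma Z|\ge\log\max(|b|,\sigma)-C.$$

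Expand $\det(\mathbf D\mathbf W-z)$ along a row with $\chi_i<\delta$. The inequality shows that the expected log-modulus is at least $\log z-C$ plus that of the principal minor without index $i$. Remove all such indices in turn.

Now expand any $i\times i$ minor of the remaining block along a row. Use the same inequality, and bound the $\ell^\alpha$ norm of the cofactors below by the arithmetic–geometric mean inequality. The expected log-modulus of the minor is at least $\log\delta+\alpha^{-1}\log(i/N)-C$ plus the average of those of its cofactors. Since $\sum_{i\le N}\log(i/N)\ge-N$, induction and averaging over the gains give

$$\mathbb E\log|\det(\mathbf D\mathbf W-z)|\ge N\,\mathbb P(\chi<\delta)\log z-C_\delta N.$$

If $N_0$ eigenvalues have $|\lambda|<z$, then $\log|\det(\mathbf D\mathbf W-z)|\le N_0\log(2z)+\sum_\lambda\log(1+|\lambda|)$. Together with (13), this gives $\mathbb EN_0\le N\,\mathbb P(\chi<\delta)+o(N)$. ∎
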